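\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ext}{\rightsquigarrow}

\title{\bf Universality of canonical ReLU pattern varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The canonical pattern variety of a pattern-stable ReLU network is the Zariski closure of the family of functions obtained by perturbing its weights. We ask which varieties arise in this way, and find a sharp threshold in the depth. With at most two hidden layers, the variety is always stably rational. With three hidden layers, three inputs, and one output, the closure $X$ of the image of any polynomial map over $\QQ$ occurs: an open subset of some canonical pattern variety is the product of $X$ with an open subset of an affine space. The network itself can be placed over the image of any prescribed real point. Consequently, the stable birational classes of canonical pattern varieties are exactly those of the varieties unirational over $\QQ$. Canonical pattern varieties need not be normal, Cohen--Macaulay, or stably rational, and their ideals can require generators of arbitrarily large degree at fixed depth and fixed input and output dimensions.
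\end{abstract}

\section*{Introduction}

The linear pieces of an unbiased ReLU network are polynomials in a common set of weights, and so they satisfy polynomial relations. To study these relations, Alexandr and Mont\'ufar \cite{AM} fix a set $\A$ of activation patterns and consider the map $\varphi^{\A}$ that sends the weights to the corresponding linear pieces. The Zariski closure of its image is the \emph{pattern variety} $U^{\A}$.

Finkel, Fu, and Wu \cite{FFW} attach such a variety to a single parameter $\theta$ by using its \emph{canonical set} $\A_\theta$, the set of patterns that occur on open regions of the input space. They call $\theta$ \emph{pattern-stable} if $\A_\theta$ is unchanged by small perturbations, and they prove that almost every parameter has this property. For such a parameter, $U^{\A_\theta}$ is the Zariski closure of the family of functions computed near $\theta$, each function being recorded by its list of linear pieces.

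For a shallow network whose first-layer rows are nonzero and pairwise independent, they show that $U^{\A_\theta}$ is a product of varieties of matrices of rank at most one. It is therefore rational, normal, Cohen--Macaulay, and defined in degree at most two. The reason is specific to canonical sets: adjacent regions differ in one neuron, and the difference of their linear pieces isolates that neuron. One may hope that adjacency also restricts the geometry of deep networks. We consider three questions:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Which varieties occur as canonical pattern varieties of pattern-stable parameters?
\item How does the answer depend on the number of hidden layers?
\item How singular can $U^{\A_\theta}$ be at the point that represents $\theta$ itself?
\end{enumerate}

An irreducible complex variety $Y$ is \emph{stably rational} if $Y\times\CC^N$ is birational to an affine space for some $N$. Our first result says that this much of the shallow picture survives a second hidden layer.

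\begin{maintheorem}[Stable rationality]\label{thm:rational}
Let $\theta$ be a pattern-stable parameter of an unbiased ReLU network with at most two hidden layers. Then $U^{\A_\theta}$ is stably rational.
\end{maintheorem}

Our main result shows that a third hidden layer removes this restriction. An architecture $(n_0,\ldots,n_m)$ has $m-1$ hidden layers and parameter space $\mathcal P_{n_0,\ldots,n_m}$.

\begin{maintheorem}[Universality]\label{thm:universal}
Fix $m\geq4$, $n_0\geq3$, and $n_m\geq1$. Let $F:\CC^a\to\CC^b$ be a polynomial map with rational coefficients, and let $X$ be the Zariski closure of its image. There are widths $n_1,\ldots,n_{m-1}$ with the following property. For every $t^0\in\RR^a$, there is a pattern-stable parameter $\theta\in\mathcal P_{n_0,\ldots,n_m}$, with no zero weight, such that:
\begin{enumerate}[label=(\roman*)]
\item a Zariski-open subset $V\subseteq U^{\A_\theta}$ is isomorphic to $X\times\Omega$, where $\Omega$ is a nonempty Zariski-open subset of an affine space;
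\item the point $\varphi^{\A_\theta}(\theta)$ lies in $V$ and corresponds to a point of $\{F(t^0)\}\times\Omega$.
\end{enumerate}
\end{maintheorem}

Every pattern variety is itself the closure of the image of a polynomial map over $\QQ$. Theorem~\ref{thm:universal} says that, up to open subsets and smooth factors, this is the only constraint. Since $\theta$ is pattern-stable, the same variety occurs on an open set of parameters.

Call a complex variety \emph{unirational over $\QQ$} if it is birational to the closure of the image of a tuple of rational functions with rational coefficients. Two varieties are \emph{stably birational} if they become birational after multiplication by affine spaces.

\begin{maincorollary}\label{cor:main}
Fix $m\geq4$, $n_0\geq3$, and $n_m\geq1$, and let $\theta$ range over the pattern-stable parameters with arbitrary hidden widths.
\begin{enumerate}[label=(\roman*)]
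\item The stable birational classes of the varieties $U^{\A_\theta}$ are exactly those of the varieties unirational over $\QQ$.
\item Some $U^{\A_\theta}$ is not stably rational.
\item Some $U^{\A_\theta}$ is neither normal nor Cohen--Macaulay at $\varphi^{\A_\theta}(\theta)$.
\end{enumerate}
\end{maincorollary}

By part (ii), the bound on the depth is sharp in both theorems. We also show that, for the architectures $(3,n_1,n_2,n_3,1)$, the degrees of the generators of the defining ideal are unbounded (Example~\ref{ex:degree}).

The threshold comes from the difference between quadratic and cubic maps. With two hidden layers, differences of adjacent pieces reveal the directions of the weight vectors in the first or the last layer. What remains is a quadratic parametrization, and its image is stably rational. A third hidden layer can switch the network off except near finitely many chosen rays. This conceals the adjacencies and lets us prescribe which sums over paths are visible. Such sums are cubic in the weights, and we show that they encode arbitrary polynomial maps.

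Besides \cite{FFW}, the closest result is that of Alexandr, Grillo, Holleben, Mont\'ufar, and Yu \cite{AGHMY}. They prove that minors generate the ideal of any two patterns of a shallow network, and that the variety is Cohen--Macaulay when the three widths agree. Reading weights from the jumps between adjacent pieces is a standard method in work on identifiability \cite{RK,GM}, and Gegenfurtner, Grillo, and Mont\'ufar \cite{GGM} study the symmetries that appear when a later layer hides a hyperplane. For polynomial activations, singularities often come from subnetworks \cite{Mar}, and Graziani \cite{Gra} constructs singular points that do not. Theorem~\ref{thm:universal} is in the spirit of the universality theorems of Mn\"ev \cite{Mnev} and Vakil \cite{Vakil}, but uses neither: here the variety must be produced by a parametrization, with no equations imposed. The first step of our encoding is the degree reduction of Bass, Connell, and Wright \cite{BCW}.

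Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:two} proves Theorem~\ref{thm:rational}. Section~\ref{sec:algebra} rewrites a polynomial map in terms of sums over paths. Section~\ref{sec:network} realizes these sums by canonical patterns and proves Theorem~\ref{thm:universal} and Corollary~\ref{cor:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Canonical pattern varieties}

We use the conventions of \cite{FFW}. A parameter $\theta=(W_1,\ldots,W_m)$ consists of real matrices $W_\ell$ of size $n_\ell\times n_{\ell-1}$. It computes
\[
f_\theta=W_m\circ\ReLU\circ W_{m-1}\circ\cdots\circ\ReLU\circ W_1,
\]
where $\ReLU(z)=\max\{0,z\}$ acts on each coordinate. A hidden neuron is \emph{active} at an input if its preactivation there is positive. A \emph{pattern} $A$ assigns to each hidden neuron the value $1$ (active) or $0$ (inactive). If $D_\ell(A)$ is the diagonal matrix of these values in layer $\ell$, put
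\[
M_A=W_mD_{m-1}(A)W_{m-1}\cdots D_1(A)W_1 .
\]
We regard the entries of $M_A$ as polynomials in the weights. For a set $\A$ of patterns, $\varphi^{\A}=(M_A)_{A\in\A}$, and $U^{\A}$ is the complex Zariski closure of the image of $\varphi^\A$. Its coordinate ring is the $\CC$-algebra generated by the entries of the $M_A$.

The hidden preactivations subdivide $\RR^{n_0}$ into a finite complex $\mathcal C(\theta)$ of polyhedral cones, and their signs are constant on the relative interior of each cell. The canonical set $\A_\theta$ consists of the patterns of the maximal cells. Equivalently, $A\in\A_\theta$ if the set of inputs with pattern $A$ has nonempty interior. The parameter $\theta$ is pattern-stable if $\A_{\theta'}=\A_\theta$ for all $\theta'$ near $\theta$.

For Theorem~\ref{thm:universal}(ii), we need the generic pattern stability theorem of \cite{FFW} with a degree bound.

\begin{lemma}\label{lem:stable}
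For every architecture, there are finitely many nonzero polynomials in the weights, each of degree at most $n_0$ in the entries of $W_2$, such that $\theta$ is pattern-stable whenever none of them vanishes at $\theta$.
\end{lemma}

\begin{proof}
Fix a pattern $A$. For a neuron $\nu$ in hidden layer $\ell$, let $L_\nu$ be the corresponding row of $W_\ell D_{\ell-1}(A)\cdots D_1(A)W_1$. An input $x$ has pattern $A$ exactly when $L_\nu x>0$ for $A_\nu=1$ and $L_\nu x\leq0$ for $A_\nu=0$. Hence $A\in\A_\theta$ if and only if $L_\nu\neq0$ whenever $A_\nu=1$, and the nonzero forms among the $(2A_\nu-1)L_\nu$ are all positive at some point. By Gordan's theorem of the alternative, the second condition fails exactly when a minimal dependent subset of these nonzero forms has a linear relation with positive coefficients.

By Cramer's rule, both conditions are determined by the signs of the minors, of all sizes, of the matrix with rows $L_\nu$. This matrix has $n_0$ columns, and its entries have degree at most one in $W_2$. Take, for all $A$, those minors that are nonzero polynomials.
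\end{proof}

\subsection{Systems and extensions}

Fix variables $t=(t_1,\ldots,t_a)$, and let $\Bbbk$ be a field of rational functions over $\CC$ in further, \emph{auxiliary} variables. A \emph{system} is a finite list $G$ of elements of $\Bbbk[t]$, called its members. A vector or matrix in such a list stands for its entries. We write $\CC[G]$ for the algebra that the members generate. We may enlarge $\Bbbk$ at any time, either by adding variables or by identifying its variables with algebraically independent elements of a larger field of the same kind.

\begin{definition}[Extension]\label{def:extension}
A system $G$ \emph{extends to} a system $G'$, written $G\ext G'$, if
\begin{equation}\label{eq:extension}
\CC[G'][1/h]=\CC[G][s_1,\ldots,s_N][1/g],
\end{equation}
where $s_1,\ldots,s_N$ are algebraically independent over $\CC[G]$, and $h\in\CC[G']$ and $g\in\CC[s_1,\ldots,s_N]$ are nonzero elements of $\Bbbk$.
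\end{definition}

Equation \eqref{eq:extension} identifies the open set $\{h\neq0\}$ of $\operatorname{Spec}\CC[G']$ with the product of $\operatorname{Spec}\CC[G]$ and $\{g\neq0\}\subseteq\CC^N$. The requirement that $h$ not involve $t$ will let us specialize $t$ at the end.

Extension is transitive. Indeed, suppose that also $G'\ext G''$, with data $h',s',g'$. Then $h(h')^e\in\CC[G'']$ for some $e\geq1$, and inverting this element gives $\CC[G][s,s'][1/(gg')]$.

Call an auxiliary variable \emph{fresh} if it has not yet been used. We repeatedly apply two elementary extensions:
\begin{enumerate}[label=(E\arabic*)]
\item adjoin a member $P-Qu$, where $u$ is fresh, $Q\neq0$, and $P,Q$ do not involve $u$;
\item add to one member a polynomial in the other members.
\end{enumerate}

\section{Stable rationality for two hidden layers}\label{sec:two}

\subsection{Quadratic parametrizations}

We use the linearity of Gauss fibers \cite{GH}, \cite[Chapter~I, Theorem~2.3]{Zak}: if $Y$ is an irreducible projective variety over an algebraically closed field of characteristic zero and $y\in Y$ is general, then the set of smooth points of $Y$ with the same embedded tangent space as $y$ is dense in a linear subspace. The following consequence may be known to specialists.

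\begin{lemma}\label{lem:quadratic}
Let $K$ be a field of characteristic zero, let $Q:K^r\to K^{r'}$ be given by quadratic forms, and let $Y$ be the closure of its image. Then a purely transcendental extension of $K(Y)$, of finite transcendence degree, is purely transcendental over $K$.
\end{lemma}

\begin{proof}
We may assume $Q\neq0$. Let $\gamma$ send a smooth point of the cone $Y$ to its tangent space, let $\Gamma$ be the closure of the image of $\gamma$ in the Grassmannian, and put $L=K(\Gamma)$. By the theorem just quoted, the closure of the generic fiber of $\gamma$ becomes a linear subspace over an algebraic closure of $L$. It is defined over $L$, which has characteristic zero, so it is a linear subspace over $L$. Thus $K(Y)$ is purely transcendental over $L$.

On a dense open subset $Z$ of the source, $Q(v)$ is a smooth point of $Y$ and $dQ_v$ has rank $\dim Y$. There $\gamma(Q(v))=\operatorname{im}dQ_v$, so the fiber of $\gamma\circ Q$ over a subspace $T$ is
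\[
Z\cap\{v:\operatorname{im}dQ_v\subseteq T\}.
\]
Since $dQ_v$ is linear in $v$, this is open in a linear subspace. Taking for $T$ the generic point of $\Gamma$, we see that $K(v_1,\ldots,v_r)$ is also purely transcendental over $L$. Therefore adjoining $r-\dim Y$ variables to $K(Y)$ gives a field isomorphic over $K$ to $K(v_1,\ldots,v_r)$.
\end{proof}

\subsection{Recovering directions from walls}

Consider the architecture $(n_0,n_1,n_2,n_3)$. Let $w_i^\top$ be the rows of $W_1$, let $b_{ji}$ be the entries of $W_2$, and let $c_j$ be the columns of $W_3$. If $S$ and $T$ are the sets of neurons active in $A$ in the two hidden layers, then
\begin{equation}\label{eq:twolayers}
M_A=\sum_{j\in T}\sum_{i\in S}c_jb_{ji}w_i^\top .
\end{equation}
For a vector $v$ of variables, let $\hat v$ be $v$ divided by its first entry.

\begin{lemma}\label{lem:directions}
Let $\theta$ be pattern-stable, and suppose that $U=U^{\A_\theta}$ is not a point. Then $\CC(U)$ contains either the entries of every $\hat w_i$, or the entries of $\hat c_j$ for every $j$ that is active in some pattern of $\A_\theta$.
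\end{lemma}

\begin{proof}
If $n_0=1$, then $\hat w_i=1$. If $n_1=1$, then $\hat w_1$ can be read from any nonzero $M_A$. Assume $n_0,n_1\geq2$. By pattern stability, we may assume that the entries of $\theta$ are algebraically independent over $\QQ$.

Let $B$ be the set of inputs at which some first-layer neuron is active. It is a union of open half-spaces that meet pairwise, so it is open and connected. Call a cell of $\mathcal C(\theta)$ a \emph{wall} if it has codimension one and its relative interior lies in $B$.

We claim that at most one hidden preactivation vanishes on a wall. Let $S\neq\varnothing$ be the set of first-layer neurons active on its relative interior. On the wall, the second-layer preactivations are $g_j^\top x$, where $g_j=\sum_{i\in S}b_{ji}w_i$. If $|S|=1$, none of them vanishes, and the claim follows from the pairwise independence of the $w_i$. If $|S|\geq2$, the vectors $g_j$ and $w_i$, $i\notin S$, are pairwise independent by the choice of $\theta$, so at most one is normal to the wall. Thus the patterns on the two sides of a wall differ in at most one neuron.

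\emph{Case (i): some second-layer neuron is active on every maximal cell that meets $B$.} Each hyperplane $\{w_i^\top x=0\}$ meets $B$, and so it contains a wall. By \eqref{eq:twolayers}, the difference of the matrices $M_A$ on the two sides of this wall is $\pm(\sum_{j\in T}c_jb_{ji})w_i^\top$, with $T\neq\varnothing$. Ratios of its entries give $\hat w_i$.

\emph{Case (ii): there is no such neuron.} Let $j$ be active on some maximal cell. That cell meets $B$, and $j$ is inactive on another maximal cell that meets $B$. Removing the cells of codimension at least two does not disconnect $B$, so the status of $j$ changes across some wall. The difference across this wall is $\pm c_j(\sum_{i\in S}b_{ji}w_i)^\top$, with $S\neq\varnothing$. Ratios of its entries give $\hat c_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
With one hidden layer, $\varphi^{\A_\theta}$ is quadratic and Lemma~\ref{lem:quadratic} applies with $K=\CC$. With two, we may assume that $U=U^{\A_\theta}$ is not a point. Let $K\subseteq\CC(U)$ be generated over $\CC$ by the entries given by Lemma~\ref{lem:directions}. It is purely transcendental over $\CC$.

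In the first alternative, absorb the first entry of $w_i$ into each $b_{ji}$. In the second, absorb the first entry of $c_j$ instead. Either way, \eqref{eq:twolayers} becomes a tuple of quadratic forms over $K$ in variables that are algebraically independent over $K$, and $\CC(U)$ is generated over $K$ by these forms. Lemma~\ref{lem:quadratic} completes the proof.
\end{proof}

\section{From polynomial maps to sums over paths}\label{sec:algebra}

In this section we extend an arbitrary system in $\QQ[t]$, in four stages, to a system that a network can display.

\subsection{A cubic normal form}

We use variables of five types, $\xi_k,\zeta_l,\eta_k,\rho_i,\beta_i$, with positive indices. We identify $t_i$ with $\rho_i$ for $i\leq a$; all the other variables are auxiliary. A monomial is \emph{pentagonal} if it is $1$, a variable, or one of
\[
\xi_k\zeta_l,\qquad\zeta_l\eta_k,\qquad\eta_k\rho_i,\qquad
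\rho_i\beta_i,\qquad\beta_i\xi_k,\qquad\eta_k\rho_i\beta_i .
\]
The quadratic monomials arrange the five types in a pentagon. Only on the edge $\rho\beta$ must the two indices agree.

\begin{lemma}\label{lem:pentagon}
Every system in $\QQ[t]$ extends to a system of $\QQ$-linear combinations of pentagonal monomials.
\end{lemma}

\begin{proof}
Suppose that a monomial $PQ$ occurs in a member. Adjoin $P-u$ and $Q-u'$, with $u,u'$ fresh. By (E2), we may then replace this occurrence of $PQ$ by
\begin{equation}\label{eq:bcw}
PQ-(P-u)(Q-u')=Pu'-u'u+uQ .
\end{equation}

\emph{Step 1: reduction to degree three.} Following \cite{BCW}, write a monomial of degree $d\geq4$ as $PQ$, with both factors of degree at least two, and apply \eqref{eq:bcw}. All the new monomials have degree less than $d$. By repeating this, we reach a system of degree at most three.

\emph{Step 2: cubic monomials.} For an occurrence of $v_1v_2v_3$, take fresh variables $(u_1,u_2,u_3)=(\eta_k,\rho_i,\beta_i)$ and adjoin $s_r=v_r-u_r$ for $r=1,2,3$. We have
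\[
v_1v_2v_3=u_1u_2u_3+\sum_{r=1}^3s_rP_r,
\qquad (P_1,P_2,P_3)=(v_2v_3,\,u_1v_3,\,u_1u_2).
\]
Adjoin $P_r-u_r'$, with $u'_r$ fresh. By (E2), we may replace the occurrence by $u_1u_2u_3+\sum_rs_ru_r'$. The only new cubic monomial is pentagonal.

\emph{Step 3: quadratic monomials.} By repeated use of \eqref{eq:bcw}, an occurrence of $vv'$ can be replaced by an alternating sum of the products $v_rv_{r+1}$ along a sequence $v=v_0,v_1,\ldots,v_e=v'$. Here $e$ is any odd number, and $v_1,\ldots,v_{e-1}$ are distinct fresh variables of our choice. The members adjoined in this process are linear.

Choose the types of the $v_r$ as follows. Walk from the type of $v$ to $\zeta$ without using the edge $\rho\beta$, go around the pentagon once or twice, and walk to the type of $v'$ without using that edge. One of these two walks has odd length. Its steps along $\rho\beta$ are disjoint and involve only fresh variables, so in each of them we can choose equal indices. All the resulting products are pentagonal.
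\end{proof}

Introduce auxiliary variables $\alpha_i$ for $i\geq1$, put $\xi_0=\eta_0=1$, and let
\[
\mathcal M=\{\xi_k,\ \ \xi_k\alpha_i,\ \ \xi_k\beta_i,\ \
\eta_k\rho_i\alpha_i,\ \ \eta_k\rho_i\beta_i\ :\ k\geq0,\ i\geq1\}.
\]

\begin{lemma}\label{lem:constants}
Every system in $\QQ[t]$ extends to a system of $\QQ$-linear combinations of elements of $\mathcal M$.
\end{lemma}

\begin{proof}
Start from the system of Lemma~\ref{lem:pentagon}. Call an index $l>a$ \emph{spare} if neither $\rho_l$ nor $\beta_l$ occurs in it. Rename the variables of type $\zeta$ as variables $\beta_l$ with distinct spare indices. Call all the $\alpha_i$, and the $\rho_l$ with $l$ spare, \emph{constants}. No constant occurs in the system, and only finitely many will be used. Adjoin the corresponding members $\alpha_i$ and $\rho_l\alpha_l$, which lie in $\mathcal M$, and invert their product. This adjoins a Laurent polynomial ring in the constants, which we may now use as the coefficient ring in (E2).

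Every monomial of the system already belongs to $\mathcal M$, except for those of the forms
\[
\eta_k\rho_i=\alpha_i^{-1}\cdot\eta_k\rho_i\alpha_i\quad(k\geq0),\qquad
\eta_k\beta_l=\rho_l^{-1}\cdot\eta_k\rho_l\beta_l,\qquad
\eta_k=(\rho_l\alpha_l)^{-1}\cdot\eta_k\rho_l\alpha_l,
\]
where $l$ is spare. It remains to remove the constant factors on the right.

Suppose that $g,g'$ are monomials in the constants and that $gu,g'u\in\mathcal M$ for a fresh variable $u$. Given a term $(g'/g)P$ of a member, adjoin $P-gu$, and subtract $(g'/g)(P-gu)$ from that member. The term becomes $g'u\in\mathcal M$, and $P$ now occurs without the factor $g'/g$.

The pair $\{\xi_k,\alpha_i\xi_k\}$, with $\xi_k$ fresh, removes a factor $\alpha_i^{\pm1}$ in this way. For a factor $\rho_l^{\pm1}$, choose an unused spare index $l'$ and write
\[
\rho_l=\frac{\rho_l\alpha_l}{\rho_{l'}\alpha_{l'}}\cdot\rho_{l'}\cdot\alpha_{l'}\cdot\alpha_l^{-1}.
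\]
The first factor, or its inverse, is removed by the pair $\{\rho_l\alpha_l\eta_k,\rho_{l'}\alpha_{l'}\eta_k\}$ with $\eta_k$ fresh. The second is removed by $\{\beta_{l'},\rho_{l'}\beta_{l'}\}$, and the last two as before.
\end{proof}

\subsection{Path vectors}

Fix $n=n_0\geq3$. Let $c_{kj}$ and $b_{ji}$ be variables, and let $w_i$ be vectors of $n$ variables. The indices $i,j,k$ will label neurons in the first three hidden layers. The \emph{path vectors} are
\[
\pi_{kji}=c_{kj}b_{ji}w_i .
\]
We always count $k=0$, $j=1,2$, and $i=1,\ldots,a$ among the indices. From now on, we identify
\begin{equation}\label{eq:t}
t_i=\frac{c_{02}b_{2i}}{c_{01}b_{1i}}\qquad(1\leq i\leq a),
\end{equation}
and $\Bbbk$ is generated by all the variables other than $b_{21},\ldots,b_{2a}$. The entries of the path vectors then lie in $\Bbbk[t]$.

\begin{lemma}\label{lem:paths}
Every system in $\QQ[t]$ extends to a list of nonempty sums of path vectors with $j\geq1$, where repeated summands are allowed.
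\end{lemma}

\begin{proof}
Start from the system $G$ of Lemma~\ref{lem:constants}. Choose unused indices $i_0,\ldots,i_n$ and put $e_s=\pi_{01i_s}$. For $r=1,2$, the vectors $e_s$ with $s\neq r$ form a basis of $\Bbbk^n$. Let $\Delta_r$ be its determinant, and let $\lambda_r(v)$ be the coefficient of $e_0$ when $v$ is expanded in this basis. The forms $\lambda_1,\lambda_2$ are independent, since $\lambda_1(e_0)=1$ and $\lambda_1(e_2)=0\neq\lambda_2(e_2)$. Set
\[
\xi_k=\frac{c_{k1}}{c_{01}},\quad
\eta_k=\frac{c_{k2}}{c_{02}},\quad
\rho_i=\frac{c_{02}b_{2i}}{c_{01}b_{1i}},\quad
\alpha_i=\lambda_1(\pi_{01i}),\quad
\beta_i=\lambda_2(\pi_{01i}).
\]
For $k\geq1$ and $i\notin\{i_0,\ldots,i_n\}$, these functions and the entries of the $e_s$ are algebraically independent, as one sees by solving for $w_{i_s}$, $c_{k1}$, $c_{k2}$, $b_{2i}$, and $w_i$. So this identification is allowed, and it agrees with \eqref{eq:t}. Moreover,
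\[
\pi_{k1i_0}=\xi_ke_0,\qquad
\pi_{k1i}=\xi_k\pi_{01i},\qquad
\pi_{k2i}=\eta_k\rho_i\pi_{01i}.
\]
Thus every member $f$ of $G$ is a sum of terms $\gamma\lambda_r(\pi)$, with $\gamma\in\QQ$ and $\pi$ a path vector.

For each such term, choose a new index $j$ and put
\[
\sigma=\pi-\sum_{s\neq r}\pi_{0ji_s}=\pi-\sum_{s\neq r}u_se_s,
\qquad u_s=\frac{c_{0j}b_{ji_s}}{c_{01}b_{1i_s}} .
\]
The $n$ functions $u_s$ are algebraically independent over everything introduced before, and hence so are the entries of $\sigma$. Also $u_0=\lambda_r(\pi)-\lambda_r(\sigma)$. Summing over the terms of $f$, we define
\[
\tilde f=\sum\gamma\,\pi_{0ji_0}=\Bigl(f-\sum\gamma\lambda_r(\sigma)\Bigr)e_0 .
\]
Then $f=\lambda_1(\tilde f)+\sum\gamma\lambda_r(\sigma)$. Therefore
\[
\CC[e,\sigma,\tilde f][1/(\Delta_1\Delta_2)]=\CC[G][e,\sigma][1/(\Delta_1\Delta_2)],
\]
where $e,\sigma,\tilde f$ run over all the vectors just defined. So $G$ extends to a list of $\QQ$-linear combinations of path vectors.

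Finally, clear denominators and write each vector in the list as $f^+-f^-$, where $f^\pm$ are sums of path vectors. Replace it by the two vectors $f^++\pi_{01i}$ and $f^-+\pi_{01i}$, with a new index $i$. This is an extension by (E1) and (E2).
\end{proof}

\subsection{Probes}

An activation pattern selects a product set of paths. The last stage produces sums of this shape.

\begin{definition}[Probe system]
Call the indices $k$ \emph{gates} and the indices $j$ \emph{relays}, and partition the indices $i$ into nonempty \emph{clusters}. A \emph{probe} is a vector
\[
P(k,T,S)=\sum_{j\in T}\sum_{i\in S}\pi_{kji},
\]
where $T$ is a nonempty set of relays and $S$ is a cluster or the union of two distinct clusters. A \emph{probe system} is a finite list of probes in which no union of two distinct clusters is used more than once.
\end{definition}

\begin{proposition}\label{prop:probes}
Every system in $\QQ[t]$ extends to a probe system.
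\end{proposition}

\begin{proof}
Start from the system of Lemma~\ref{lem:paths}, and make each of its indices $i$ a cluster of size one. All new clusters $I$ will have size $n$. For these, the $w_i$ with $i\in I$ form a basis, so the entries of $v_{jI}=\sum_{i\in I}b_{ji}w_i$ can serve as variables in place of the $b_{ji}$, $i\in I$.

Introduce a relay $0$ and put $\kappa_k=c_{k0}/c_{00}$. In the given system, substitute $c_{kj}/\kappa_k$ for $c_{kj}$. This replaces its variables by algebraically independent functions and preserves \eqref{eq:t}. Its members are now sums of vectors $\pi_{kji}/\kappa_k$. Take a new cluster $I_*$ and adjoin, for every gate $k$, the probe
\[
P(k,\{0\},I_*)=\kappa_k\,c_{00}v_{0I_*}.
\]
Invert the first entries of these probes. The effect is to adjoin the entries of $c_{00}v_{0I_*}$ and the $\kappa_k$, $k\neq0$, as independent variables, and to invert the first of those entries and every $\kappa_k$.

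For each old member $f$, take a new cluster $I_f$. For each summand $\bar\pi=\pi_{kji}/\kappa_k$ of $f$, take a new cluster $I$ and a new relay $j'$. The entries of
\[
u_1=\frac{c_{kj}}{\kappa_k}v_{jI},\qquad
u_2=c_{00}v_{0I},\qquad
u_3=c_{0j'}v_{j'I},\qquad
u_4=c_{0j'}v_{j'I_f}
\]
serve as fresh variables. By (E1), we may adjoin, in this order,
\begin{align*}
P(k,\{j\},\{i\}\cup I)&=\kappa_k(\bar\pi+u_1),\\
P(k,\{j,0\},I)&=\kappa_k(u_1+u_2),\\
P(0,\{0,j'\},I)&=u_2+u_3,\\
P(0,\{j'\},I\cup I_f)&=u_3+u_4 .
\end{align*}
After dividing the first two by $\kappa_k$, their alternating sum is $\bar\pi-u_4$. Subtract these vectors from $f$, one for each summand. This does not change the localized algebra, and it replaces $f$ by $\sum u_4=P(0,T_f,I_f)$, where $T_f$ is the set of relays $j'$ introduced for $f$. All members are now probes, and each of the unions $\{i\}\cup I$ and $I\cup I_f$ is used once.
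\end{proof}

\section{Universality for three hidden layers}\label{sec:network}

\subsection{Realizing probes by canonical patterns}

For an architecture with $m\geq4$, put $D=W_m\cdots W_4$. We relate the variables of Section~\ref{sec:algebra} to the weights by
\[
w_i^\top=\text{row $i$ of }W_1,\qquad
b_{ji}=(W_2)_{ji},\qquad
c_{kj}=D_{1k}(W_3)_{kj}.
\]
These polynomials are algebraically independent. The field $\Bbbk$ is now generated by all weights other than $b_{21},\ldots,b_{2a}$.

\begin{proposition}\label{prop:network}
Fix $m\geq4$, $n_0=n\geq3$, and $n_m\geq1$, and let $G$ be a probe system. There is an architecture $(n_0,\ldots,n_m)$ whose first three hidden layers contain the indices $i,j,k$ of $G$, and a parameter $\theta^\circ$ with an open neighborhood $\mathcal O$, such that:
\begin{enumerate}[label=(\roman*)]
\item at $\theta^\circ$, we have $b_{ji}=0$ and $c_{kj}\neq0$ for all indices $i,j,k$ of $G$;
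\item $G\ext(M_A)_{A\in\A_\theta}$ for every $\theta\in\mathcal O$;
\item if $n_m=1$ and $\theta\in\mathcal O$, the entries of the $M_A$, $A\in\A_\theta$, span the same vector space as the entries of $G$ together with some polynomials algebraically independent over $\CC[G]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write the probes as $P_p=P(k_p,T_p,S_p)$. We obtain $P_p$ as a difference of linear pieces near two points. The network will vanish away from the rays through these points.

\emph{Step 1: the first layer.}
For each cluster $I$, take a linear form $\ell_I=x_2-\gamma_Ix_1-\gamma'_Ix_3$ with general real coefficients. These forms define lines in general position in the affine plane $x_3=\cdots=x_n=1$. For each $p$, choose a point $o_p$ of this plane at which exactly the forms $\ell_I$ with $I\subseteq S_p$ vanish. No crossing of two lines is needed twice, so we may assume that the $o_p$ have distinct first coordinates and no zero coordinate. Number the probes by increasing first coordinate. Choose forms $\tau_p=x_1-\delta_px_3$ that are positive at $o_{p'}$ for $p'\geq p$ and negative at $o_{p'}$ for $p'<p$.

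The first layer of $\theta^\circ$ consists of the neurons $i\in I$, with preactivation $\ell_I$; one \emph{marker} for each $p$, with preactivation $\tau_p$; and $2n$ neurons with preactivations $\pm x_1,\ldots,\pm x_n$.

A \emph{site} is a pair $q=(p,\pm)$; we write $k_q=k_p$ and $T_q=T_p$. Let $y_q$ be obtained from $o_p$ by adding $\pm\delta$ to the second coordinate, for a small $\delta>0$. No first-layer preactivation vanishes at $y_q$. Let $\Sigma_q$ be the set of first-layer neurons active there. Then $|\Sigma_q|\geq n$, the marker of $p'$ lies in $\Sigma_{(p,\pm)}$ exactly when $p'\leq p$, and
\begin{equation}\label{eq:sites}
\Sigma_{(p,+)}=\Sigma_{(p,-)}\sqcup S_p .
\end{equation}
In particular, the sets $\Sigma_q$ are distinct.

\emph{Step 2: the second layer.}
A second-layer preactivation can be any element of the span $\mathcal L$ of the first-layer outputs. Since $z=\ReLU(z)-\ReLU(-z)$, the space $\mathcal L$ contains all linear forms, and hence all the functions $\ReLU(-w_i^\top x)$.

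Give relay $j$ the linear combination of the functions $\ReLU(\tau_p)$ that equals $1$ at $y_q$ if $j\in T_q$ and $-1$ at $y_q$ otherwise. It exists because $\tau_p(y_{(p',\pm)})=\tau_p(o_{p'})$ and the matrix $(\ReLU(\tau_p(o_{p'})))$ is triangular with nonzero diagonal. Let $\mathbb S\subseteq\RR^n$ be the unit sphere. Choose a compact neighborhood $C_q\subseteq\mathbb S$ of $y_q/\|y_q\|$ on which the preactivations of the first layer and of the relays have the same nonzero signs as at $y_q$. The sets $C_q$ are disjoint. The function
\[
\mu_q(x)=\sum_{i\notin\Sigma_q}\ReLU(w_i^\top x)+\sum_{i\in\Sigma_q}\ReLU(-w_i^\top x)
\]
belongs to $\mathcal L$, vanishes on $C_q$, and is positive on $C_{q'}$ for $q'\neq q$.

The facets of a narrow simplicial cone around $y_q$ give linear forms $\nu_{q,1},\ldots,\nu_{q,n}$ that are negative at $y_q$ and whose maximum is positive on the compact set $\mathbb S\setminus\operatorname{int}C_q$. Since $n\geq3$, there are independent linear forms $\chi_{q,1},\chi_{q,2}$ that vanish at $y_q$. Scale them so that
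\begin{equation}\label{eq:dominate}
\max_r\chi_{q,r}<\max_s\nu_{q,s}\qquad\text{on }\mathbb S\setminus\operatorname{int}C_q .
\end{equation}
Complete the second layer with $n+2$ \emph{helpers} for each site $q$: two \emph{exciters}, with preactivations $\chi_{q,r}-\Lambda\mu_q$, and $n$ \emph{inhibitors}, with preactivations $\nu_{q,s}-\Lambda\mu_q$. Take $\Lambda$ so large that these preactivations are negative on every $C_{q'}$ with $q'\neq q$.

\emph{Step 3: the remaining layers.}
The third layer consists of the gates. Gate $k$ receives weight $1$ from the exciters, and weight $-3$ from the inhibitors, of the sites with $k_q=k$. It receives weight $-\varepsilon$ from every other second-layer neuron. All later hidden layers have width one, and all entries of $W_4,\ldots,W_m$ equal $1$.

In each $C_q$, choose three \emph{witnesses}: points at which all $\nu_{q,s}$ are negative and $(\chi_{q,1},\chi_{q,2})$ has signs $(+,-)$, $(-,+)$, and $(+,+)$. Take $\varepsilon>0$ so small that gate $k_q$ is active at these points. The other gates have negative preactivation there, so no hidden preactivation vanishes at a witness. This defines $\theta^\circ$, and (i) holds.

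\emph{Step 4: the canonical patterns near $\theta^\circ$.}
Preactivations are continuous in the parameter, uniformly on $\mathbb S$. We can therefore choose $\mathcal O$ so that the following hold for every $\theta\in\mathcal O$ and every site $q$.
\begin{enumerate}[label=(\alph*)]
\item On $C_q$, the set of active first-layer neurons is $\Sigma_q$, the set of active relays is $T_q$, and the helpers of the other sites are inactive.
\item On $\mathbb S\setminus\operatorname{int}C_q$, the preactivation of each exciter of $q$ is less than the largest preactivation of an inhibitor of $q$. (At $\theta^\circ$, this is \eqref{eq:dominate}.)
\item At the witnesses, all hidden preactivations have the same signs as for $\theta^\circ$.
\item The entries of $W_3,\ldots,W_m$ have the same signs as for $\theta^\circ$, and differ from their values there by less than $1/4$.
\end{enumerate}

Let $\theta\in\mathcal O$ and $x\in\mathbb S\setminus C_q$, and let $z\geq0$ be the largest output at $x$ of an inhibitor of $q$. By (b) and (d), the helpers of $q$ contribute at most $2\cdot\frac54z-\frac{11}4z\leq0$ to gate $k_q$. All weights into gate $k$ other than those from the helpers of its own sites are negative. Hence gate $k$ can be active at $x\in\mathbb S$ only if $x\in C_q$ for a site with $k_q=k$. In particular, at most one gate is active at any input. The neurons of later layers are active exactly when some gate is.

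For a site $q$ and a helper $j$ of $q$, define the polynomial vectors
\[
Q_q=\sum_{j'\in T_q}\sum_{i\in\Sigma_q}\pi_{k_qj'i},
\qquad
R_j=\sum_{i\in\Sigma_q}\pi_{k_qji}.
\]
By (a), for every $A\in\A_\theta$, either $M_A=0$ or the first row of $M_A$ is the transpose of
\begin{equation}\label{eq:pieces}
Q_q+\sum_{j\in H}R_j
\end{equation}
for a site $q$ and a set $H$ of helpers of $q$. If $j_1,j_2$ are the exciters of $q$, then (c) shows that $H=\{j_1\}$, $\{j_2\}$, and $\{j_1,j_2\}$ all occur. Thus $Q_q$, $R_{j_1}$, and $R_{j_2}$ lie in the $\CC$-span of the vectors \eqref{eq:pieces} that occur.

\emph{Step 5: the coordinate ring.}
By \eqref{eq:sites}, $Q_{(p,+)}-Q_{(p,-)}=P_p$. So the span just mentioned is generated by the probes $P_p$, the vectors $Q_{(p,-)}$, and some linearly independent combinations of the $R_j$ with constant coefficients.

Let $K_0$ be the field generated over $\CC$ by all the $c_{kj}$, the $b_{ji}$ with $j$ a relay, and the $w_i$ with $i$ not a marker. It contains the entries of $G$. Over $K_0$, the vector $Q_{(p,-)}$ is an affine function of the vectors $w_i$ of the markers of $1,\ldots,p$. The last of these appears with the nonzero scalar coefficient $\sum_{j\in T_p}c_{k_pj}b_{ji}$. Hence the entries of the $Q_{(p,-)}$ are algebraically independent over $K_0$.

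Next, $R_j=c_{k_qj}\sum_{i\in\Sigma_q}b_{ji}w_i$, where $|\Sigma_q|\geq n$ and the variables $b_{ji}$ belong to the helper $j$ alone. Hence the entries of the $R_j$ are algebraically independent over the field generated by $K_0$ and all the $w_i$. The same then holds for the entries of linearly independent combinations of the $R_j$. This proves (iii), and also (ii) when $n_m=1$.

If $n_m>1$ and gate $k$ is active in $A$, then row $r$ of $M_A$ is $D_{rk}/D_{1k}$ times its first row. Invert the first entry of $R_j$ for every exciter $j$; these entries lie in $\Bbbk$. Each such $R_j^\top$ is the first row of a difference of two matrices $M_A$ with the same gate. So the remaining rows contribute exactly the ratios $D_{rk_q}/D_{1k_q}$, $r\geq2$, to the localized algebra. The distinct ones among these ratios are algebraically independent over the field generated by all $c_{kj},b_{ji},w_i$. This proves (ii) in general.
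\end{proof}

\subsection{Proof of the universality theorem}

It remains to find a parameter in $\mathcal O$ that lies over $F(t^0)$ and is pattern-stable. The condition $t=t^0$ might force instability. We avoid this with a reparametrization whose degree exceeds the bound of Lemma~\ref{lem:stable}.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Put $d=n_0+1$. Use $2a$ variables $t=(t',t'')$, and let
\[
\widetilde F(t)=F\bigl(t'_1-(t''_1)^d,\ldots,t'_a-(t''_a)^d\bigr).
\]
Then $\CC[\widetilde F]$ is the coordinate ring of $X$. Apply Proposition~\ref{prop:probes} to $\widetilde F$, with $2a$ in place of $a$, and then apply Proposition~\ref{prop:network}. By transitivity, for each $\theta\in\mathcal O$ we have
\[
\CC[U^{\A_\theta}][1/h]=\CC[\widetilde F][s_1,\ldots,s_N][1/g]
\]
as in Definition~\ref{def:extension}. This is an isomorphism from $V=\{h\neq0\}$ to $X\times\Omega$, where $\Omega=\{g\neq0\}$. If $h(\theta)\neq0$ and the denominators in \eqref{eq:t} do not vanish at $\theta$, then $\varphi^{\A_\theta}(\theta)$ lies in $V$ and projects to $\widetilde F(t(\theta))\in X$. There are finitely many pattern sets, so finitely many polynomials $h$ suffice for all $\theta\in\mathcal O$.

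Let $\mathcal F$ consist of these polynomials $h$, the polynomials of Lemma~\ref{lem:stable}, and the individual weights. Each is a nonzero element of $\Bbbk[t',t'']$ of degree less than $d$ in every $t''_i$. It remains nonzero under the substitution
\begin{equation}\label{eq:substitution}
t'_i=t^0_i+(t''_i)^d\qquad(1\leq i\leq a),
\end{equation}
because the products $\prod_i(t''_i)^{e_i}\bigl(t^0_i+(t''_i)^d\bigr)^{f_i}$ with $0\leq e_i<d$ have distinct leading monomials.

We can therefore choose $t''\in(0,1)^a$, and real values arbitrarily close to those of $\theta^\circ$ for the weights that generate $\Bbbk$, so that every element of $\mathcal F$ is defined and nonzero after \eqref{eq:substitution}. By \eqref{eq:t}, the remaining $2a$ weights are $b_{2i}=t_ic_{01}b_{1i}/c_{02}$. At $\theta^\circ$ we have $b_{1i}=b_{2i}=0$ and $c_{02}\neq0$, and the $t_i$ are bounded. So the resulting parameter $\theta$ can be taken in $\mathcal O$. It is pattern-stable, has no zero weight, and satisfies $h(\theta)\neq0$ and $\widetilde F(t(\theta))=F(t^0)$.
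\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Every pattern variety is unirational over $\QQ$ by definition. Conversely, let $Y$ be the closure of the image of $(p_1/q,\ldots,p_b/q)$, where $p_i,q\in\QQ[t]$. For a new variable $s$, the closure of the image of $F=(sq,sp_1,\ldots,sp_b)$ has function field $\CC(Y)(sq)$, so it is stably birational to $Y$. Apply Theorem~\ref{thm:universal}.

(ii) Saltman \cite{Sal} constructed a finite group for which the field of invariants of the complex regular representation is not stably rational. The ring of invariants is generated by finitely many orbit sums of monomials, and its fraction field is the field of invariants. Take these orbit sums as the components of $F$.

(iii) Take $F=(t_1^4,t_1^3t_2,t_1t_2^3,t_2^4)$ and $t^0=0$. Then $X$ is the cone over a smooth rational quartic curve in $\mathbb P^3$, the classical example of a surface that is neither normal nor Cohen--Macaulay at its vertex. Both failures persist under products with a smooth variety.
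\end{proof}

Proposition~\ref{prop:network} also gives direct information about equations.

\begin{example}[Generators of unbounded degree]\label{ex:degree}
Let $n_0=3$, $m=4$, $n_4=1$, and $d\geq2$. Take one relay, together with gates $k$ and clusters $I_k$ of size three indexed by $\mathbb Z/d\mathbb Z$. Consider the probes
\[
P(k,\{1\},I_k)=c_{k1}v_k,\qquad
P(k,\{1\},I_{k+1})=c_{k1}v_{k+1},
\]
where $v_k=\sum_{i\in I_k}b_{1i}w_i$. Their first entries $y_k,y_k'$ parametrize the hypersurface $\prod_ky_k=\prod_ky'_k$. The entries of the $v_k$ are independent, so a relation among the probes remains a relation when all second and third entries are set to zero. This substitution maps the ideal of relations onto the principal ideal of the hypersurface. Hence every generating set contains a polynomial of degree at least $d$.

By Proposition~\ref{prop:network}(iii), for $\theta\in\mathcal O$ the variety $U^{\A_\theta}$ is linearly isomorphic to the product of the variety of these probes with an affine space. Its ideal therefore also needs a generator of degree at least $d$. By Lemma~\ref{lem:stable}, we may take $\theta$ pattern-stable.
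\end{example}

Two cases are not settled here. The construction uses $n_0\geq3$ to make every two of the lines $\ell_I=0$ cross, and Theorem~\ref{thm:rational} gives no information about singularities.

\begin{problem}
Does Theorem~\ref{thm:universal} hold for $n_0=2$, and if so, from which depth on?
\end{problem}

\begin{problem}
Which singularities occur on canonical pattern varieties of pattern-stable parameters with exactly two hidden layers?
\end{problem}

\end{document}
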